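# Bounded-Degree Quantum Hamiltonian Gene Networks Can Defeat Shallow Bounded-Fan-In Classical Samplers at Constant Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum Hamiltonian-based gene expression model (QHGM) of Sohail, Sudharshan, Pradhan and Rao evolves a product state under a two-body Hamiltonian and reads every gene with one fixed informationally complete measurement. We prove, without complexity assumptions, that it can generate data that shallow classical networks of bounded in-degree cannot. For every such measurement, however noisy, we construct networks of $n$ genes whose degree is bounded in terms of the measurement alone. For large $n$ and throughout a fixed pseudotime window, their snapshots have total variation distance at least $1-e^{-\sqrt n}$ from every sampler whose outputs each read at most $n^{1/200}$ independent seeds of at most $n^{1/200}$ bits. Finite-state Bayesian networks of bounded in-degree therefore need depth $\Omega(\log n)$, whatever their wiring and hidden variables. The same separation holds for a constant-depth quantum circuit with no input, under independent Pauli noise of a small constant rate at every location. The constructions are engineered, are not geometrically local, and have large constants.

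## I. Introduction

Single-cell RNA sequencing observes each cell once and destroys it. A model of a gene regulatory network (GRN) is therefore judged by the distribution of the snapshots it generates. In standard classical models, such as Bayesian networks [2] and probabilistic Boolean networks [3], each gene responds at random to a few regulators, some of which may be unobserved.

Sohail et al. [1] proposed the QHGM as a *quantum-like* alternative. Genes are qubits, regulation is a two-body Hamiltonian, and expression levels are outcomes of a fixed single-qubit informationally complete POVM (IC-POVM). The motivation is that such a model can express dependencies that classical networks miss. Their evidence for this is numerical, and their theorems concern parameter estimation. Since any single distribution has some classical description, the underlying question is one of resources. Can a sparse quantum network, run for constant time and read out noisily, generate data that no sparse classical network generates in comparable time?

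The natural tools come from the theory of shallow circuits. Bravyi, Gosset and König [4] found an input–output relation that constant-depth quantum circuits solve and that requires logarithmic depth for classical circuits of bounded fan-in. This was extended to unbounded fan-in [5] and to noisy quantum circuits [6]. All these results need an input, and the QHGM has none.

Bene Watts and Parham [7] removed the input and obtained a depth bound of $\Omega(\log\log n)$ for classical circuits with limited randomness. Grier, Kane, Morris, Ostuni and Wu [8] removed the limit on randomness and obtained distance $1-e^{-\Omega(n)}$ from every sampler of constant locality. Their proof needs $n$ to be a tower of height proportional to the locality. Both results assume a noiseless quantum device. Sampling separations from restricted language models appear in [9], and conditional hardness results for noisy commuting circuits of growing depth in [10].

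Noise and the absence of input are hard to handle together. In [6], one input bit is handed correctly to all the gates acting on a large code block. A constant-depth circuit cannot produce such a shared random bit, because outputs with disjoint light cones are independent. Each random choice that it makes is local, and is misreported with constant probability. The statistics used in [7], [8] involve all the qubits of a large entangled state, and noise damps them exponentially. One could keep only the rare parts of a sample in which all went well. But a classical sampler decides for itself which parts look good, which is the detection loophole [11].

We overcome these obstacles. Our contributions are as follows.

**1. An Unconditional Separation for the QHGM:** For every IC-POVM, there are bounded-degree feed-forward networks whose snapshots are almost disjoint from those of any classical sampler of small polynomial locality (Theorem 1). This covers the measurement of [1] followed by dropout at any fixed rate below one. It gives logarithmic lower bounds on the depth or running time of finite-state classical GRNs of bounded in-degree (Corollary 1).

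**2. An Input-Free Separation for Noisy Shallow Circuits:** The same bound holds for constant-depth circuits with weak independent Pauli noise everywhere (Theorem 2). To our knowledge, this is the first unconditional input-free separation from bounded-fan-in circuits with arbitrarily biased seeds that tolerates a constant noise rate.

**3. Routing Many Qubits with Unreliable Coins:** The main new device is a random switch that sends a whole register to one of polynomially many destinations, although each coin controls only constantly many qubits. The register is made much wider than the information a classical sampler can hide in the choice of destination. This closes the detection loophole.

## II. Main Results

We first define the two kinds of generative model. We then state the separation for gene networks, followed by its circuit version.

### A. Quantum and Classical Generative Models

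A QHGM on $n$ genes consists of a product state $|\psi_0\rangle$, a single-qubit POVM $\Lambda=\{\Lambda_m\}$, and a Hamiltonian
$$
\mathrm H(\mathbf w)=\sum_{i\ne j}w_{ij}\,|1\rangle\langle1|_i\otimes \mathrm Y_j .
$$
A nonzero $w_{ij}$ is an edge $i\to j$. The *degree* is the largest number of edges meeting one gene. The snapshot at pseudotime $t$ has law
$$
P_t(\mathbf m)=\langle\psi_t|\Lambda_{m_1}\otimes\cdots\otimes\Lambda_{m_n}|\psi_t\rangle,
\qquad |\psi_t\rangle=e^{-\mathrm it\mathrm H(\mathbf w)}|\psi_0\rangle .
$$
For a distribution $\pi$ of pseudotimes, write $P_\pi=\int P_t\,\mathrm d\pi(t)$. An IC-POVM is a finite POVM whose elements span the Hermitian $2\times2$ matrices.

**Definition 1 (Local sampler).** A distribution is *$d$-local* if it can be generated from independent seeds, each taking at most $2^d$ values, so that every output is a function of a fixed set of at most $d$ seeds.

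The number of seeds, their laws and the functions are arbitrary, and one seed may influence every output. Some bound on the size of a seed is necessary, since otherwise one seed could hold the entire sample.

### B. Separation from Classical Gene Networks

**Theorem 1.** *For every single-qubit IC-POVM $\Lambda$ there is a constant $\Delta$ with the following property. Fix $0<c<1/100$ and $t_{\max}\ge4$. For all sufficiently large $n$, there is a QHGM on $n$ genes with measurement $\Lambda$, weights in $[-1,1]$, degree at most $\Delta$ and an acyclic graph, such that*
$$
\mathrm{TV}(P_\pi,Q)\ \ge\ 1-\exp\!\big(-n^{1-100c}\big)
$$
*for every distribution $\pi$ on $[4,t_{\max}]$ and every $n^c$-local distribution $Q$.*

*Noisy readout.* Depolarizing a qubit before measurement, or replacing its outcome by $0$ (dropout), with any fixed probability below one turns an IC-POVM into another IC-POVM. Such noise affects $\Delta$ and the threshold on $n$, but not the exponents.

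*Excess loss.* The training objective in [1] is the negative log-likelihood. By the Bretagnolle–Huber inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$, the expected loss per cell of every such $Q$ exceeds that of the true model by at least $n^{1-100c}-\ln2$.

**Corollary 1.** *Fix $q,r\ge2$, and let $P_\pi$ be as in Theorem 1 with $c=1/200$. Consider a classical network with any number of nodes, each having at most $q$ states and at most $r$ regulators. Let $Q$ be the joint law of any $n$ nodes. The following hold for large $n$.*

*(i) For a Bayesian network whose directed paths have at most $\frac1{200}\log_r n-1$ edges, $\mathrm{TV}(P_\pi,Q)\ge1-e^{-\sqrt n}$.*

*(ii) Suppose that the initial states are independent, and that each node redraws its state at rate one from a law depending on its regulators' current states. Then $\mathrm{TV}(P_\pi,Q)\ge1-O(1/n)$ at every time up to $c'\log n$, where $c'>0$ depends only on $r$.*

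Part (i) includes synchronous stochastic networks unrolled in time. In both parts the wiring may be unrelated to the quantum network, and out-degrees are unrestricted.

### C. Separation for Noisy Shallow Circuits

**Theorem 2.** *There are absolute constants $\eta_*>0$ and $D$ with the following property. Fix $0<c<1/100$. For all sufficiently large $n$, there is a depth-$D$ circuit of gates on at most three qubits, applied to $|0^n\rangle$ and measured in the computational basis, such that the following holds. Suppose that every preparation, gate, idle step and measurement independently suffers a Pauli error with probability at most $\eta_*$. Then the output distribution has total variation distance at least $1-\exp(-n^{1-100c})$ from every $n^c$-local distribution.*

In particular, the bound applies to all classical circuits of fan-in two and depth $c\log_2n$ that act on independent bits of arbitrary biases.

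## III. Discussion

Theorem 1 confirms the premise of the QHGM in a precise sense. Sparse coherent regulation over a constant time can produce snapshots that sparse classical regulation needs logarithmic time to imitate. This requires no intervention, no choice of measurement and no accurate readout.

The theorem concerns what the model can express. It says nothing about generic weights or about real transcriptomes. The degree $\Delta$ is very large and $\eta_*$ is very small. The event that distinguishes the two distributions depends on the classical sampler, so we do not obtain a single test against all samplers. We also claim no hardness for general polynomial-time algorithms or for unbounded fan-in. Whether the separation extends to unbounded fan-in at constant noise, to correlated noise, or to a geometrically local device is left open.

## IV. Methods

Both theorems follow from one experiment. We first state its properties and deduce the theorems. We then construct and analyze it, and finally realize it as a gene network. Two supporting lemmas and Corollary 1 are proved in the Appendix.

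**Notations.** Sums of bit strings are taken over $\mathbb F_2$, and $\odot$ is the coordinatewise product. Normalizations and global phases are omitted. A *CSS state* is $|V\rangle=\sum_{v\in V}|v\rangle$ for a subspace $V\subseteq\mathbb F_2^m$.

**Definition 2 (Two-layer experiment).** A set of qubits is partitioned into *sources*, and also into *detectors*, all of bounded size. Each source prepares a stabilizer state. Each detector tosses at most one fair coin, applies a Clifford unitary chosen by the coin, and measures its qubits. Its *report* consists of the coin and the outcomes.

Under *noise of rate $\eta$*, each source and each detector is faulty independently, with probability at most $\eta$. The faulty sources suffer Pauli errors. All detectors then operate with fresh coins. Finally, the reports of the faulty detectors are overwritten arbitrarily.

**Proposition 1.** *There is an absolute $\eta_0>0$ with the following property. Let $k$ be a large multiple of $50$ and let $b=2^{0.98k}$. There is a two-layer experiment on $O(b^{19})$ qubits, called a block, whose sources and detectors have size bounded by an absolute constant. For every $B$ and every $b$-local distribution $Q$ on the reports of $B$ disjoint blocks, there is an event $\mathcal E$ such that:*

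*(i) $Q(\mathcal E)\le e^{-B/b^{39}}$.*

*(ii) Under any noise of rate $\eta_0$, with probability at least $1-3e^{-B/b^3}$, the reports lie in $\mathcal E$ and remain there after arbitrary changes in at most $B/(48b)$ blocks.*

Here each report counts as one output.

**Proposition 2.** *Fix an IC-POVM $\Lambda$, a rate $\eta>0$ and a bound on the size of sources and detectors. For every two-layer experiment on $N$ qubits and every $t_0\ge4$, there is an acyclic QHGM with $O(N)$ genes, degree $O(1)$ and weights in $[-1,1]$, whose snapshot at time $t_0$ can be post-processed into the reports of the experiment under noise of rate $\eta$. Each report is computed from $O(1)$ genes and $O(1)$ fresh seeds of bounded size. The constants do not depend on $N$ or $t_0$.*

### A. Proofs of Theorems 1 and 2

In both proofs, let $b$ be the least admissible value above $Cn^c$, for a sufficiently large constant $C$. Then $b=O(n^c)$. Unused genes or qubits are idle.

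*Proof of Theorem 1.* Choose $b^{22}$ equally spaced times $t_g$ spanning $[4,t_{\max}]$. For each $g$, take a group of $B=\lfloor n/b^{42}\rfloor$ blocks. Realize each block separately by Proposition 2, with $t_0=t_g$ and $\eta=\eta_0$. A block uses at most $b^{20}$ genes and edges, so at most $n$ genes are used.

Apply the post-processing to both $P_\pi$ and $Q$. This cannot increase their distance, and it turns $Q$ into a $b$-local distribution. Let $\mathcal E_g$ be the event given by Proposition 1 for group $g$. The union of these events has probability at most $b^{22}e^{-B/b^{39}}$ under $Q$.

Given $t\in[4,t_{\max}]$, choose $g$ with $|t-t_g|=O(b^{-22})$. The Hamiltonian of a block has norm at most $b^{20}$, so its snapshot laws at $t$ and $t_g$ are at distance $O(b^{-2})$. Couple the two laws independently in each block of group $g$. By Hoeffding's inequality, more than $B/(48b)$ blocks differ with probability at most $e^{-B/b^3}$. Hence $P_t(\mathcal E_g)\ge1-4e^{-B/b^3}$. Averaging over $t$ gives
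$$
\mathrm{TV}(P_\pi,Q)\ge1-(b^{22}+4)e^{-B/b^{39}} .
$$
Since $B/b^{39}=\Omega(n^{1-81c})$, the theorem follows. ∎

*Proof of Theorem 2.* Take $B=\lfloor n/b^{20}\rfloor$ blocks. Prepare each source by a Clifford circuit of bounded size. Implement each detector by a circuit of bounded size, in which the coin is a control qubit prepared in $|+\rangle$.

Pauli errors in a source circuit propagate to a Pauli error on its state. Errors inside a detector do not change the joint law of the other detectors. Circuit noise of rate $\eta_*$ is therefore noise of rate $O(\eta_*)$ in the sense of Definition 2. Choose $\eta_*$ so that this is at most $\eta_0$, and apply Proposition 1, noting that $B/b^{39}=\Omega(n^{1-59c})$. ∎

### B. Construction of the Experiment

We need two lemmas. The first concerns a version of the GHZ game [12]. Three players receive independent uniform bits $x^1,x^2,x^3$ and answer with bits $y^1,y^2,y^3$. They lose exactly when the integer $\sum_i(x^i+2y^i)$ is $2$ modulo $4$.

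The state $|G\rangle=\sum_{s^1+s^2+s^3=0}|s^1s^2s^3\rangle$ has eigenvalue $+1$ for $\mathrm{ZZZ}$ and $-1$ for $\mathrm{ZYY}$, $\mathrm{YZY}$ and $\mathrm{YYZ}$. Players who share it never lose if they measure $\mathrm Z$ on question $0$ and $\mathrm Y$ on question $1$.

**Lemma 1.** *There is an absolute $\gamma>0$ such that classical players who do not communicate win all of $M$ parallel games with probability at most $2^{-4\gamma M}$.*

The second lemma concerns *fusion networks*, a term we borrow from [23]. A fusion network consists of sources of at most four qubits, together with Bell measurements on disjoint pairs of their qubits. The unmeasured qubits are its *terminals*.

**Lemma 2.** *There are absolute constants $\eta_1,C_1>0$ such that, for large $m$, every $m$-qubit CSS state $|V\rangle$ has a fusion network with $m$ terminals and at most $m^3$ detectors with the following property. Under noise of rate $\eta\le\eta_1$, there are independent events $\mathrm{Fail},\mathrm{Err}_1,\dots,\mathrm{Err}_m$, determined by the set of faults, with*
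$$
\Pr[\mathrm{Fail}]\le1/m,\qquad \Pr[\mathrm{Err}_j]\le C_1\eta .
$$
*Outside $\mathrm{Fail}$, the terminals hold $FE|V\rangle$. Here the frame $F$ is a Pauli operator computed from the reports, and $E$ is a Pauli operator supported on the terminals $j$ for which $\mathrm{Err}_j$ occurs.*

*1. Parameters and code.* Set
$$
\epsilon=\tfrac1{2000},\quad \lambda=\lceil60/\gamma\rceil,\quad \mu=(\lambda+2)/\epsilon,\quad M=\lambda k,\quad W=b^{15}.
$$
Fix a linear map $\mathrm{Enc}:\mathbb F_2^M\to(\mathbb F_2^\mu)^k$ such that the codewords of distinct messages agree in at most $\epsilon k$ of their $k$ symbols. Such a map exists. For a random linear map, a given nonzero message has more than $\epsilon k$ zero symbols with probability at most $2^k2^{-\mu\epsilon k}=2^{-M-k}$, and we take a union bound.

Let $\eta'=(1+2\mu C_1)\eta_0$. This bounds the probability that a detector on at most $2\mu$ terminals is faulty or contains an erroneous terminal. Choose $\eta_0\le\eta_1$ so small that
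$$
\eta'\le\epsilon^2/2,\qquad(1-\eta')^{45+3\lambda}\ge2^{-0.01},\qquad(1+2\eta_0)^\lambda\le2^{0.01}. \tag{1}
$$

*2. Graph.* An *arm* has layers $0,\dots,15$, each a copy of $[b]^{15}$. A *link* joins $(a_1,\dots,a_{15})$ to each $(a_2,\dots,a_{15},a)$ in the next layer. A block consists of three arms that share layer $0$, so it has $46W$ nodes. Nodes in layer $0$ are *roots*, and nodes in layer $15$ are *leaves*.

Each root is joined to each leaf by a unique path of $15$ links, called a *route*. A *star* consists of a root and one route from it in each arm. There are $W^4$ stars in a block. Each has $46$ nodes and $45$ links, and no other link joins two of its nodes.

*3. Node states.* A node has one *port* of $k\mu$ qubits for each incident link. A leaf also has a *game port* of $M$ qubits. Using Lemma 2, each node separately prepares the CSS state
$$
\sum_{(s_p):\ \sum_ps_p=0}\ \bigotimes_{\text{ports }p}|\mathrm{Enc}(s_p)\rangle,\qquad s_p\in\mathbb F_2^M, \tag{2}
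$$
where a game port holds $|s_p\rangle$ unencoded.

*4. Detectors.* Each link has $k$ detectors. The $j$th acts on the $j$th symbols of the link's two ports, and its coin is *open* or *closed*. If it is open, the detector makes Bell measurements on the $\mu$ corresponding pairs of qubits. If it is closed, the detector measures all $2\mu$ qubits in the computational basis. Each qubit of a game port has its own detector, which measures $\mathrm Z$ or $\mathrm Y$ according to its coin. Write $x_\ell\in\mathbb F_2^M$ for the reported game coins at leaf $\ell$.

The *record* of a node consists of the reports from its fusion network, its incident links and its game port. It contains at most $b^4$ reports for large $k$. Thus a block has $O(b^{19})$ qubits.

*5. Answers.* All these measurements are Pauli measurements, so the frame of a node can be undone by flipping reported bits. We do this first.

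Fix a star. A *side port* is a port of one of its nodes on a link outside the star. For a side port $p$, let $\hat s_p$ be a message whose codeword matches the symbols of $p$ at the largest number of positions reported closed. For a link $e$ of the star, read its outcomes as a Bell outcome $\sum_u(-1)^{z\cdot u}\langle u|\langle u+a|$, and put
$$
f_e=\mathrm{Enc}^{-1}(a),\qquad g_e=\mathrm{Enc}^{\mathsf T}(z).
$$
Ties and undefined values are resolved by a fixed rule.

Let $g^i$ be the sum of the $g_e$ along route $i$. Let $f^i$ be the sum of the $f_e$ along route $i$ and of the $\hat s_p$ over the side ports of its non-root nodes. Include the side ports of the root in $f^1$. If the leaf of route $i$ has game coins $x^i$ and game outcomes $o^i$, define
$$
y^i=o^i+f^i+x^i\odot g^i. \tag{3}
$$
For a fixed star, *$y^i$ depends only on the records of the $16$ nodes of route $i$.*

The star *wins* if $(x^i,y^i)_{i=1}^3$ wins all $M$ games. A link is *on* if all its $k$ coins are reported open. The star is *successful* if it wins and is a connected component of the graph of links that are on. Successful stars are vertex-disjoint, so a block has at most $W$ of them.

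### C. Proof of Proposition 1

*Proof Outline:* We first show that a noisy block has at least $W/b$ successful stars on average. We then condition on the sampler's most influential seeds, as in [14], [15], [8]. They carry too little information to fix the questions at many leaves. For most stars, the remaining seeds that generate one leaf's questions cannot reach the other two routes. This is a light-cone argument in the spirit of [4], with locally generated questions as in [13]. Such a star behaves like three isolated players, and Lemma 1 makes a win so unlikely that we can sum over all stars.

**Step 1: The noisy experiment has many successful stars.** Call a position of a port *clean* if its detector is not faulty and none of the port's $\mu$ terminals there is erroneous. Give the position score $+1$ if it is clean and closed, $0$ if it is clean and open, and $-1$ otherwise. The port is *sealed* if its total score exceeds $\epsilon k$.

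The $k$ scores are independent, and by (1) each satisfies
$$
\mathbb E\,\epsilon^{\text{score}}\le\tfrac\epsilon2+\tfrac12+\tfrac{\eta'}\epsilon\le\tfrac12+\epsilon .
$$
Markov's inequality gives
$$
\Pr[\text{the port is not sealed}]\le\epsilon^{-\epsilon k}\big(\tfrac12+\epsilon\big)^k\le2^{-0.99k}. \tag{4}
$$

Call a star *good* if both of the following hold.

1. None of its nodes has the event $\mathrm{Fail}$, and all its side ports are sealed.
2. All coins on its $45$ links are open, and no detector on these links or on its three game ports is faulty or contains an erroneous terminal.

The two conditions are independent. There are at most $138b$ side ports, so by (4) the first has probability at least $1/2$ for large $k$. By (1), the second has probability at least $2^{-45k-0.01k}$. The expected number of good stars in a block is therefore at least
$$
\tfrac12W^42^{-45.01k}=\tfrac12W2^{-0.91k}\ge W/b. \tag{5}
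$$

We claim that a good star is successful. Its links are on. Every other link at its nodes has a clean closed position, and so is not on. It remains to check that the star wins.

A sealed port has more than $\epsilon k$ clean closed positions. Measuring them fixes its message $s_p$ in (2) and disentangles the port from the rest of its node. The true codeword matches the report at all these positions. Any other codeword matches at no more than $\epsilon k$ of them, and possibly at the positions that are not clean. Since the port is sealed, $\hat s_p=s_p$.

On a link $e$ of the star, the Bell outcome imposes $s_p+s_{p'}=f_e$ on the two messages and contributes the sign $(-1)^{g_e\cdot s_p}$. Let $s^i$ be the message in the $i$th game port. By (2), every message along route $i$ equals $s^i$ plus a known constant. The game ports are thus left in the state
$$
\sum_{s^1+s^2+s^3=f^1+f^2+f^3}(-1)^{\sum_ig^i\cdot s^i}|s^1s^2s^3\rangle
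=\Big(\bigotimes_{i=1}^3\mathrm X^{f^i}\mathrm Z^{g^i}\Big)|G\rangle^{\otimes M}.
$$
The operator $\mathrm X$ flips both $\mathrm Z$ and $\mathrm Y$ outcomes, and $\mathrm Z$ flips only $\mathrm Y$ outcomes. Hence (3) recovers the outcomes of the perfect strategy, which proves the claim.

**Step 2: The distinguishing event.** Fix a $b$-local sampler for $Q$, and put
$$
\tau=\frac{BW}{16b}.
$$
A seed *touches* a node if some report in the node's record reads it. Each node is touched by at most $b^5$ seeds. Call a seed *heavy* if it touches more than $b^8$ nodes, and *light* otherwise. There are at most $46BW/b^3$ heavy seeds. The number of assignments $\xi$ to them is therefore at most $2^{46BW/b^2}\le2^\tau$. Let $Q_\xi$ be the law of the sampler given $\xi$.

For a leaf $\ell$, define
$$
\mathcal X_{\ell,\xi}=\big\{x:\ Q_\xi(x_\ell=x)>2^{-(1-\gamma)M}\big\},\qquad\text{so that}\quad|\mathcal X_{\ell,\xi}|\le2^{(1-\gamma)M}.
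$$
In a given sample, call $\ell$ *$\xi$-predictable* if $x_\ell\in\mathcal X_{\ell,\xi}$.

Call a star *tangled* if, for some $i\ne j$, a light seed touches both its $i$th leaf and a node of its $j$th route. This property depends only on the sampler's wiring. The light seeds that touch a given route touch at most $16b^{13}$ nodes, whereas leaf $i$ has $b^{15}$ choices. There are six pairs $(i,j)$, so at most a fraction $96/b^2$ of the stars in each block are tangled.

Let $\mathcal E$ be the event that:

- (a) at least $6\tau$ stars are successful;
- (b) at most $2\tau$ successful stars are tangled;
- (c) for every $\xi$, at most $2\tau$ leaves are $\xi$-predictable.

**Step 3: Proof of (ii).** We show that (a), (b) and (c) hold with the stronger thresholds $8\tau$, $\tau$ and $\tau$. This suffices, because changing $B/(48b)=\tau/(3W)$ blocks changes each count by at most $\tau$.

For (a), goodness depends only on the faults and the true coins. The numbers of good stars in different blocks are thus independent, and they lie in $[0,W]$. By (5), their sum has mean at least $16\tau$. By Hoeffding's inequality, it is below $8\tau$ with probability at most $e^{-B/(2b^2)}$.

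For (b), a link can be on only if each of its detectors is open or faulty. By (1), this has probability at most $(\frac12+\eta_0)^k\le1/b$, independently over links. In each block, count the tangled stars all of whose links have this property, and truncate the count at $W$. These counts are independent, they dominate the numbers of successful tangled stars, and each has mean at most
$$
96b^{-2}\,W^4\,b^{-45}=96W/b^2 .
$$
Their sum has mean at most $\tau/2$, so it exceeds $\tau$ with probability at most $e^{-B/(512b^2)}$.

For (c), fix $\xi$. A leaf can be $\xi$-predictable only if its true coins agree with some element of $\mathcal X_{\ell,\xi}$ at all non-faulty detectors. These events are independent over leaves. By (1) and $\gamma M\ge60k$, each has probability at most
$$
2^{(1-\gamma)M}\big(\tfrac12+\eta_0\big)^M\le2^{-59k}\le b^{-2}.
$$
The probability that at least $\tau$ of them occur is at most
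$$
\binom{3BW}{\tau}b^{-2\tau}\le(48e/b)^\tau\le4^{-\tau}.
$$
A union bound over $\xi$ leaves $2^{-\tau}$. Each of the three failure probabilities is at most $e^{-B/b^3}$, which proves (ii).

**Step 4: Proof of (i).** Fix $\xi$ and an untangled star. Let $R_i$ be the set of light seeds that touch its $i$th leaf. The three sets are disjoint, and the records on route $j$ do not depend on $R_i$ when $i\ne j$.

Fix all seeds outside $R_1\cup R_2\cup R_3$. Then $(x^i,y^i)$ is a function of $R_i$ alone, so the three pairs are independent. The law of $x^i$ is still its law under $Q_\xi$, because $x^i$ depends only on $\xi$ and $R_i$. The conditional laws of $y^i$ given $x^i$ form a classical strategy. Each question outside the leaf's set $\mathcal X_{\ell,\xi}$ has at most $2^{\gamma M}$ times its uniform probability. Lemma 1 therefore gives
$$
Q_\xi[\text{the star wins and has no $\xi$-predictable leaf}]\le2^{3\gamma M}2^{-4\gamma M}\le W^{-4}. \tag{6}
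$$

Let $N_\xi$ be the number of roots that have an untangled star for which the event in (6) occurs. Under $Q_\xi$, its mean is at most $B\le\tau$. On $\mathcal E$, discard the successful stars that are tangled or contain a $\xi$-predictable leaf. Since successful stars are disjoint, at least $2\tau$ remain, and their roots are distinct. Thus $\mathcal E$ implies $N_\xi\ge2\tau$.

The variable $N_\xi$ depends on at most $46Bb^{20}$ light seeds. Each of them affects at most $b^8$ blocks, and so changes $N_\xi$ by at most $b^8W=b^{23}$. McDiarmid's inequality gives
$$
Q_\xi(\mathcal E)\le\exp\Big(-\frac{2\tau^2}{46Bb^{66}}\Big)=\exp\Big(-\frac{B}{5888\,b^{38}}\Big)\le e^{-B/b^{39}} .
$$
Averaging over $\xi$ completes the proof of Proposition 1. ∎

### D. Construction of the Gene Network (Proposition 2)

*1. Diagonal form.* Write each source and detector as a circuit of Hadamard gates $\mathsf H$, phase gates $\mathrm S=\mathrm{diag}(1,\mathrm i)$ and $\mathrm{CZ}$ gates, with preparations in $|+\rangle$ and measurements of $\mathrm X$. Only $\mathrm S$ and $\mathrm{CZ}$ need to be conditioned on a coin $x$, since $\mathrm S^x\mathsf H\mathrm S^x\mathsf H\mathrm S^x$ equals $\mathsf H^x$ up to a phase. Report the coin by applying $\mathrm S^{2x}$ to an extra $|+\rangle$ qubit.

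Replace each Hadamard gate by the usual gadget [24]: apply $\mathrm{CZ}$ between the qubit and a fresh $|+\rangle$, and measure $\mathrm X$ on the old qubit. This applies $\mathsf H$ up to a known Pauli operator. The resulting circuit starts in $|+\rangle$ states, applies only $\mathrm S$ and $\mathrm{CZ}$ gates, and measures $\mathrm X$ everywhere. Each qubit and each coin takes part in $O(1)$ gates.

Propagating the known Pauli operators recovers each report from $O(1)$ outcomes, namely those of its detector and of the sources feeding it. A flipped outcome within a source acts as a Pauli error on that source. A flipped outcome within a detector corrupts only that detector's report. It therefore suffices to realize the diagonal circuit with independent outcome flips of a small enough constant probability.

*2. Genes.* Represent each coin by a *regulator* gene in $|+\rangle$, whose computational value is $x$. Give each unconditioned gate its own regulator in $|1\rangle$. Represent each qubit $v$ by a set $I_v$ of $\kappa$ *target* genes in $|+\rangle$, where $\kappa$ is odd.

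On a target, use the basis $|u\rangle_{\mathrm Y}=(\mathrm I+(-1)^u\mathrm Y)|+\rangle$, in which $\mathrm Y=1-2u$ and $\mathrm X$ flips $u$. Encode the computational value of $v$ as $z_v=\bigoplus_{a\in I_v}u_a$. This is the repetition encoding of [10], and it sends $|\pm\rangle$ to $|\pm\rangle^{\otimes\kappa}$. Since $z_v\equiv(\sum_au_a)^2\pmod4$, with the sum taken in the integers, the gates become
$$
(-1)^{xz_vz_{v'}}=\prod_{a\in I_v,\ a'\in I_{v'}}(-1)^{xu_au_{a'}},\qquad
\mathrm i^{xz_v}=\prod_{a\in I_v}\mathrm i^{xu_a}\prod_{\{a,a'\}\subseteq I_v}(-1)^{xu_au_{a'}} .
$$
We will discard the outcomes of the regulators. The coins then act as uniform classical bits, and phases that depend only on them are irrelevant.

*3. Edges.* An edge from a regulator to a target with $t_0w=\vartheta$ contributes $e^{-\mathrm i\vartheta x}e^{2\mathrm i\vartheta xu}$. This realizes any phase $e^{\mathrm i\varphi xu}$ with $|\vartheta|\le\pi/2$.

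Each cubic phase $(-1)^{xu_au_{a'}}$ is realized by a feed-forward loop. Add a *mediator* gene in $|0\rangle$ and an auxiliary target in the state $\mathrm Y=-1$. Add an edge from the regulator to the mediator with $t_0w=\pi\sqrt{5/8}$. Add edges from the mediator to $a$, $a'$ and the auxiliary target, each with $t_0w=-2\pi\sqrt{3/8}$.

Regulators have no incoming edges and targets have no outgoing edges, so all the variables $x$ and $u$ are conserved. Once they are fixed, different mediators evolve independently. The contribution of this mediator to $t_0\mathrm H(\mathbf w)$ is
$$
h=\pi\beta\,\mathrm I+\pi\big(\sqrt{5/8}\,x\,\mathrm Y-\beta\,\mathrm Z\big),\qquad
\beta=\sqrt{3/8}\,(2u_a+2u_{a'}-1).
$$
If $x=0$, then $h|0\rangle=0$. If $x=1$, then $\sqrt{5/8+\beta^2}$ equals $2$ when $u_a=u_{a'}=1$, and equals $1$ otherwise. In all cases,
$$
e^{-\mathrm ih}|0\rangle=(-1)^{xu_au_{a'}}\big(-e^{-\mathrm i\pi\beta}\big)^x|0\rangle .
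$$
Since $\beta$ is affine in $u_a$ and $u_{a'}$, direct edges cancel the last factor, up to a phase depending only on $x$. Merge all direct edges between the same two genes, reducing $\vartheta$ modulo $\pi$.

Every edge now has $|t_0w|<4$, so $|w|\le1$. The graph has three layers and degree $O(\kappa^2)$, and at time $t_0$ it implements the encoded circuit exactly.

*4. Readout.* Informational completeness gives $\mathrm X=\sum_mc_m\Lambda_m$ with real $c_m$. Put $\nu=1/\max_m|c_m|$. Turn outcome $m$ into $+$ with probability $(1+\nu c_m)/2$, and into $-$ otherwise. This uses one fresh seed of bounded size per gene.

The resulting effects are $\frac12(\mathrm I\pm\nu\mathrm X)$, so this is a measurement of $\mathrm X$ followed by an independent flip with probability $(1-\nu)/2$. The majority over $I_v$ is wrong with probability at most $e^{-\nu^2\kappa/2}$, independently over $v$ and independently of the true outcomes. A large constant $\kappa$ completes the proof of Proposition 2. ∎

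## Appendix

### A. Proof of Lemma 1

This is the standard parallel repetition argument for independent questions [16], [17].

Consider one game and a deterministic strategy. Flipping $x^i$ changes $x^i+2y^i$ by $\pm1$ modulo $4$. The sum of the three terms therefore takes all four residues, and some question loses. Hence every classical strategy wins with probability at most $7/8$.

Now fix a deterministic strategy for $M$ games, and let $\delta=1/1000$. Let $\mathcal W_S$ be the event of winning all the games in $S$. Suppose that $|S|\le\delta M$ and $\Pr[\mathcal W_S]\ge e^{-\delta M}$.

Let $\zeta$ list the questions and answers in $S$. It determines whether $\mathcal W_S$ occurs. Given $\zeta$, the three question strings are independent, and their relative entropy from uniform is $\ln(1/\Pr[\zeta])$. The mean of this quantity given $\mathcal W_S$ is at most
$$
|S|\ln64+\ln(1/\Pr[\mathcal W_S])\le6\delta M .
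$$
By superadditivity and Pinsker's inequality, there is a game $j\notin S$ whose questions, given $\zeta$, have mean total variation distance at most $\sqrt{3\delta/(1-\delta)}<1/16$ from uniform.

Given $\zeta$, the three question–answer pairs in game $j$ are independent, so they define a classical strategy. Thus $\Pr[\mathcal W_{S\cup\{j\}}]\le\frac{15}{16}\Pr[\mathcal W_S]$. Start from $S=\emptyset$ and iterate until one of the two suppositions fails. This bounds the probability of winning all games by $\max\{e^{-\delta M},(15/16)^{\delta M}\}=(15/16)^{\delta M}$. ∎

### B. Proof of Lemma 2

We combine concatenation [18], teleportation-based error correction [19] and state distillation [20]. Related results on unencoded outputs with constant noise appear in [21], [22]. We give a full proof because we need independent error events and no feedback.

*1. Circuits as networks.* Any circuit made of preparations of $|0\rangle$ and $|+\rangle$, CNOT gates, and measurements of $\mathrm X$ and $\mathrm Z$ can be turned into a fusion network with one source per operation. A preparation is a one-qubit source. A CNOT is teleported through its four-qubit Choi state. A measurement of $\mathrm Z$ or $\mathrm X$ is a Bell measurement against $|0\rangle$ or $|+\rangle$, respectively. All three kinds of source are CSS states.

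Teleportation byproducts and Pauli corrections are tracked classically. A Pauli error on a source is equivalent to Pauli errors just before and after its operation. In particular, $|V\rangle$ is prepared, up to a known Pauli operator, by a network $\mathcal N_0$ with $S_0=O(m^2)$ sources.

*2. Encoded sources.* Fix a CSS code of distance $5$ that encodes one qubit, such as the $25$-qubit Shor code. Let $U$ be its real encoding isometry. The encoding of a source is a CSS state $|K\rangle$ of bounded size. We build a *gadget* that prepares it with at most one erroneous qubit whenever at most one operation is faulty.

Prepare nine copies of $|K\rangle$, in three triples. In each triple, apply transversal CNOTs from the first copy to the other two, and measure those two in the $\mathrm Z$ basis. If both outcomes lie in the same coset $a+K$, apply $\mathrm X^a$ to the first copy. Then treat the three surviving copies in the same way, with the CNOTs reversed, $\mathrm X$ and $\mathrm Z$ exchanged, and $K^\perp$ in place of $K$.

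Without faults the output is $|K\rangle$. Suppose that one copy is prepared with an arbitrary Pauli error. Its $\mathrm X$ part is corrected if the copy is first in its triple, and otherwise does not reach the survivor. At most one survivor then has an error, which is of $\mathrm Z$ type, and the second round removes it in the same way.

Suppose instead that a transversal gate or a measurement at coordinate $j$ is faulty. Then all errors stay at coordinate $j$, and every correction is equivalent, modulo stabilizers, to one at $j$. So at most one output qubit is wrong. With any number of Pauli faults, the output is still a Pauli operator applied to $|K\rangle$.

A *decoder* runs the encoding circuit backwards, measures the ancillas to obtain the syndrome, and corrects a single error. Let $A$ bound the number of sources in the network of any gadget or decoder.

*3. One level.* Given a network $\mathcal N$, form $\mathcal N'$ as follows. Replace each source by its gadget, replace each Bell measurement by $25$ transversal ones, and attach a decoder to each encoded terminal.

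Let $\mathcal F$ be a set of sources and terminals. Say that $\mathcal F$ *explains* a list of Bell outcomes and a terminal state if, after some Pauli error supported on $\mathcal F$, projection onto these outcomes gives a nonzero multiple of that state. Given such a set $\mathcal F'$ for $\mathcal N'$, let $\mathcal F$ consist of:

- the sources of $\mathcal N$ whose gadget contains at least two elements of $\mathcal F'$;
- the terminals that belong to $\mathcal F'$ or whose decoder contains an element of $\mathcal F'$.

We claim that the outcomes of $\mathcal N'$ can be decoded into outcomes of $\mathcal N$ and a Pauli correction on the terminals, in such a way that $\mathcal F$ explains the result whenever $\mathcal F'$ explains the original.

First perform the measurements inside the gadgets, and absorb their corrections into the later outcomes. Each gadget then holds its encoded state with a Pauli error, which has weight at most one unless its source is in $\mathcal F$.

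Next, a transversal Bell outcome is a bra $\langle\Phi|^{\otimes25}(P\otimes\mathrm I)$, where $|\Phi\rangle=|00\rangle+|11\rangle$ and $P$ is a known Pauli operator. With errors $E_1,E_2$ on the two code blocks, it acts on the logical qubits as
$$
\langle\Phi|\big(U^{\mathsf T}E_2^{\mathsf T}PE_1U\otimes\mathrm I\big).
$$
As this is nonzero, $E_2^{\mathsf T}PE_1$ preserves the code and acts on it as a logical Pauli operator. If neither source is in $\mathcal F$, it differs from $P$ on at most two qubits. Because the distance is $5$, its logical action is then determined by $P$. Otherwise the decoded outcome may be wrong, which amounts to a Pauli error on a source in $\mathcal F$.

Finally, each decoder returns its logical qubit up to a Pauli error. This error is trivial unless the terminal or its source is in $\mathcal F$. The claim follows.

*4. Iteration.* Let $\mathcal N_{j+1}=\mathcal N_j'$, and use the network $\mathcal N_J$ with $J=\lceil\log_2\log_2(mS_0)\rceil$. Each level multiplies the size by at most a constant. The final size is $m^2\,\mathrm{polylog}\,m$, so there are at most $m^3$ detectors for large $m$.

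An overwritten Bell outcome is explained by a Pauli error on either measured qubit. Assign each detector to one of its sources. Let $\mathcal F_J$ be the set of sources that are faulty or have a faulty assigned detector. It explains the reports and the terminal state. Sources belong to it independently, with probability at most $p_J=5\eta$.

Apply the claim $J$ times to obtain sets $\mathcal F_{J-1},\dots,\mathcal F_0$. Distinct sources and terminals of one level are decided by disjoint parts of the next, so membership remains independent. The probability bounds $p_j$ for sources satisfy $p_{j-1}\le A^2p_j^2$. For $\eta\le\eta_1=1/(10A^2)$, this gives
$$
p_{J-i}\le A^{-2}(5A^2\eta)^{2^i}.
$$

Let $\mathrm{Fail}$ be the event that $\mathcal F_0$ contains a source. Its probability is at most $S_02^{-2^J}\le1/m$. Let $\mathrm{Err}_j$ be the event that $\mathcal F_0$ contains terminal $j$. Its probability is at most $A\sum_{i}p_{J-i}\le10A\eta$. Outside $\mathrm{Fail}$, the decoded outcomes come from a run of $\mathcal N_0$ with errors only on these terminals. Taking $F$ to be the product of all the known Pauli corrections proves the lemma. ∎

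### C. Proof of Corollary 1

(i) Give each node one seed: a random table listing its state for every configuration of its regulators. The seed takes at most $q^{q^r}$ values. Each output is a function of its own seed and those of its ancestors, at most $n^{1/200}$ in all. Hence Theorem 1 applies.

(ii) Give each node a seed consisting of its initial state, its update times, and a random table for each update. Let $R=\lfloor\frac1{200}\log_rn\rfloor-1$. At most $n^{1/200}$ nodes lie within $R$ regulatory steps of an output. Their seeds determine the output at time $s$, unless some backward path of $R$ distinct nodes has updates at decreasing times. This has probability at most $(rs)^R/R!$, which is at most $n^{-2}$ for $s\le c'\log n$ and small $c'$.

At most $n^2$ nodes are involved in total. Keep only the first $\lceil\log^2n\rceil$ updates of each, and round the times to multiples of $n^{-10}$. With probability $1-O(1/n)$, no update is lost and no two times coincide. Each seed now takes $2^{O(\log^3n)}$ values. Thus $Q$ is within distance $O(1/n)$ of an $n^{1/200}$-local distribution, and Theorem 1 applies. ∎
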